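\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\sErr}{\mathrm{sErr}}

\title{Online calibration beyond two choices:\\ nested interval forecasts and matching lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta and Ramdas (2022) showed that a deterministic forecaster can be calibrated at the rate $O(1/T)$ if it may announce two nearby forecasts and keep one after seeing the outcome. They asked whether further choices help. For binary outcomes they cannot, so we study the question for bounded outcomes, which their paper also covers. If the outcomes lie in $\{0,1/m,\ldots,1\}$, we prove that the optimal cumulative calibration error with any fixed number $k\ge2$ of choices is $\Theta(m^{1/\lfloor k/2\rfloor})$. Choices therefore come in pairs: the third gains at most a constant factor, while the fourth takes a square root. If the outcomes are arbitrary in $[0,1]$, the optimal cumulative smooth calibration error is $\Theta(T^{1/(k+1)})$, and every choice changes the exponent. Finally, once the $\epsilon$-slack in the definition of calibration is removed, not even $T^{o(1)}$ choices achieve the rate $O(1/T)$ for such outcomes, although an interval forecast does.
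\end{abstract}

\section{Introduction}
Many forecasts concern a bounded quantity, such as a vote share, a product rating, or the fraction of hospital beds in use. A basic requirement on such forecasts is that they carry no systematic bias. Economists have long checked this by regressing outcomes on forecasts \citep{mz}. Calibration asks for more: on the occasions when the forecast was $p$, the outcomes should average to $p$.

Against an adversary, a forecaster who names a single number must randomize to be calibrated \citep{oakes,fv}. \citet{gr} found that naming two nearby numbers removes the need for randomization and also speeds up convergence. We ask how much more is gained by naming $k$ numbers.

\subsection{The $k$-choice game and its calibration errors}
\begin{center}
\fbox{\parbox{0.9\textwidth}{
\begin{center}\textbf{The $k$-choice calibration game}\end{center}
Fix $k\ge1$ and an outcome set $\Ycal$ with $\{0,1\}\subseteq\Ycal\subseteq[0,1]$. In round $t=1,2,\ldots$
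\begin{itemize}
\item The forecaster announces a \emph{menu} $S_t\subset[0,1]$ with $1\le|S_t|\le k$.
\item Nature sees $S_t$ and picks $y_t\in\Ycal$.
\item The forecaster sees $y_t$ and keeps one forecast $p_t\in S_t$.
\end{itemize}}}
\end{center}
We consider the grid $\Ycal_m=\{0,1/m,\ldots,1\}$ and the continuum $[0,1]$. Throughout,
\[
r:=\lfloor k/2\rfloor .
\]
The power-of-two-choices (POTC) game of \citet{gr} has $k=2$ and a bound on the diameter of the menu. Our main lower bounds allow any diameter. For fixed $k$, our forecasters use menus whose diameter tends to zero as $m$ (on the grid) or the horizon (on the continuum) grows.

The \emph{bias} at $p$ after $T$ rounds is $b_T(p)=\sum_{t\le T:\,p_t=p}(y_t-p)$. The cumulative calibration error and its smooth version \citep{kf,bghn} are
\[
\Err_T:=\sum_p|b_T(p)|,\qquad \sErr_T:=\sup_f\sum_{t=1}^Tf(p_t)(y_t-p_t),
\]
where $f$ ranges over the $1$-Lipschitz functions from $[0,1]$ to $[-1,1]$. Clearly $\sErr_T\le\Err_T$. The calibration rate is $\Err_T/T$, so a rate of $O(1/T)$ means bounded cumulative error. We write $V_k(m)$ for the infimum, over forecasters with $k$ choices, of the supremum of $\Err_T$ over all $T$ and all plays with outcomes in $\Ycal_m$.

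\subsection{Related work and our contributions}
Building on \citet{foster}, \citet{gr} proved that two forecasts at distance at most $2\epsilon$ suffice for
\begin{equation}\label{eq:gr}
\Err_T\le\epsilon T+1/(2\epsilon),
\end{equation}
for binary and for bounded outcomes. The term $\epsilon T$ is a slack that their notion of $\epsilon$-calibration forgives. \citet{acrs} removed the slack for binary outcomes. The second open question of \citet{gr} is whether more than two choices improve the rate. With binary outcomes, all menu points except the two that would be kept can be discarded. The question thus has content only for richer outcomes, and we know of no earlier result on it.

Much more is known about a single forecast. Its optimal smooth error is $\Theta(\sqrt T)$, by the upper bounds of \citet{qz} and \citet{acrs} and the recent lower bound of \citet{jg}. A separate line of work studies $\Err_T$ when the forecaster's randomization is hidden from nature \citep{qv,ddfgko,df}. We prove three things about the $k$-choice game.

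First, on the grid, choices count only in pairs (Theorems~\ref{thm:grid} and~\ref{thm:lower}). For $k\ge2$ and $m\ge4\cdot32^r$,
\begin{equation}\label{eq:main1}
m^{1/r}/512\ \le\ V_k(m)\ \le\ r\,m^{1/r}.
\end{equation}

Second, on the continuum, every choice counts (Theorems~\ref{thm:cont} and~\ref{thm:lower}). For $k\ge1$ and $T\ge32^{k+1}$, the minimax value of $\sErr_T$ lies between $T^{1/(k+1)}/128$ and $(r+6)\,T^{1/(k+1)}$. The first few cases, up to constants, are as follows.
\begin{center}
\begin{tabular}{l|cccccc}
number of choices $k$&1&2&3&4&5&6\\\hline
$\sup_T\Err_T$ on $\Ycal_m$\rule{0pt}{2.6ex}&$\infty$&$m$&$m$&$m^{1/2}$&$m^{1/2}$&$m^{1/3}$\\
$\sErr_T$ on $[0,1]$&$T^{1/2}$&$T^{1/3}$&$T^{1/4}$&$T^{1/5}$&$T^{1/6}$&$T^{1/7}$
\end{tabular}
\end{center}

Third, the improvement stalls near a logarithm (Theorem~\ref{thm:floor}). With $2\lceil\log_2m\rceil$ choices the error on $\Ycal_m$ is at most $\lceil\log_2m\rceil$. With any polylogarithmic number of choices it is $\Omega(\log m/\log\log m)$. On the continuum, the rate $O(1/T)$ requires $T^{\Omega(1)}$ choices.

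\begin{remark}[Two choices versus an interval]
For binary outcomes, announcing two forecasts is the same as announcing the interval between them and being scored at its point closest to the outcome. For bounded outcomes these models separate. An interval of width $w$ achieves $\Err_T\le1/w$ (Remark~\ref{rem:variants}), whereas two choices incur $\Omega(T^{1/3})$. Hence the slack in~\eqref{eq:gr} cannot be removed for bounded outcomes.
\end{remark}

\textbf{Organization.} Section~\ref{sec:motivation} motivates the game. Section~\ref{sec:upper} gives the forecaster, and Section~\ref{sec:lower} the matching lower bounds. Section~\ref{sec:floor} treats large $k$, and Section~\ref{sec:summary} lists what remains open. Appendix~\ref{app} settles the dependence on $k$ for forecasters that bound each bias separately.

\section{Motivation for the $k$-choice game}\label{sec:motivation}
\subsection{Nested intervals and quantizers}
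An imprecise forecast need not be a single interval. A fan chart, for example, reports several nested ones. Our forecaster for~\eqref{eq:main1} has this form and needs no discretion after the outcome is revealed. It announces $r$ nested intervals, and the outcome is projected onto the widest interval that it misses. An outcome that misses none is an endpoint of the narrowest interval and is scored there. For $r=1$ this is the projection rule of \citet{gr}. Our lower bound shows that no other way of using the $2r$ endpoints gives a better exponent.

The game also describes an adaptive quantizer. The menu is a codebook that both ends of a channel can compute from past transmissions or have been sent in advance, and $p_t$ is a description of $y_t$ in $\log_2k$ bits. Calibration is then the centroid condition of \citet{lloyd}, imposed on an individual sequence.

\subsection{More than two choices in load balancing}
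When $n$ balls are placed in $n$ bins, each in the least loaded of $k\ge2$ random bins, the maximum load is about $\log\log n/\log k$ \citep{abku}. The second choice brings an exponential gain, and any fixed number of further choices brings only a constant factor. In calibration, by~\eqref{eq:main1}, each further pair of choices brings a polynomial gain.

\section{Upper bounds: algorithm and analysis}\label{sec:upper}
\subsection{Forecasting algorithm}
A \emph{tree} of depth $d$ and arity $n$ has root $[0,1]$. Each node $I$ of depth less than $d$ is a closed interval with \emph{cut points} $\min I=x_0<\dots<x_q=\max I$, where $1\le q\le n$. Its children are the intervals $[x_{i-1},x_i]$. (If $q=1$, the child counts as a new node.) The tree is \emph{uniform} if every such node is cut into $n$ equal parts. For each node $I$ and each of its cut points $x$, the forecaster holds an account $\beta(I,x)$, initially zero.

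\begin{center}
\fbox{\parbox{0.93\textwidth}{
\begin{center}\textbf{Nested-Cal: one round, using at most $2d$ choices}\end{center}
\begin{itemize}
\item Set $I_0=[0,1]$. For $j=1,\ldots,d$, let $x_0<\dots<x_q$ be the cut points of $I_{j-1}$, find the least $i\ge1$ with $\beta(I_{j-1},x_i)\le0$, and set $I_j=[x_{i-1},x_i]$.
\item Announce the endpoints of $I_1,\ldots,I_d$.
\item \emph{Outer round} ($y_t\notin I_d$): find the least $j$ with $y_t\notin I_j$. Keep the endpoint $p_t$ of $I_j$ nearer to $y_t$, and add $y_t-p_t$ to $\beta(I_{j-1},p_t)$.
\item \emph{Inner round} ($y_t\in I_d$): keep an endpoint of $I_d$, by default one nearest to $y_t$. Leave $\beta$ unchanged.
\end{itemize}}}
\end{center}

For $d=1$ and binary outcomes, this is the One-Step-Ahead procedure of \citet{acrs}, a close relative of the algorithm of \citet{gr}. With one level, every cut point can receive a residual of order one. Nesting lets the outer endpoints absorb the large residuals, so that the many deep cut points receive only small ones.

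\subsection{Analysis of Nested-Cal}
\begin{theorem}\label{thm:grid}
Let $\Ycal=\Ycal_m$ and $k\ge2$. On a suitable tree, Nested-Cal uses at most $k$ choices, has menus of diameter at most $2m^{-1/r}$, and satisfies, for all $T$,
\[
\Err_T\le r(\lceil m^{1/r}\rceil-1)\le r\,m^{1/r}.
\]
\end{theorem}
\begin{proof}
Take $d=r$ and $n=\lceil m^{1/r}\rceil$. Cut a node that spans $a$ grid steps at grid points, into at most $n$ children of at most $\lceil a/n\rceil$ steps each. A node of depth $j$ then spans at most $\lceil m/n^j\rceil$ steps. In particular $|I_1|\le1/n+1/m\le2m^{-1/r}$, and every leaf is a single step. So $p_t=y_t$ in inner rounds. Lemma~\ref{lem:accounts} below bounds the contribution of the outer rounds.
\end{proof}

\begin{lemma}\label{lem:accounts}
On any tree, Nested-Cal is well defined. At all times $|\beta(I,x)|\le|I|$, and $\beta(I,x)=0$ if $x$ is an endpoint of $I$. The outer rounds contribute at most $d(n-1)$ to $\Err_T$ and to $\sErr_T$.
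\end{lemma}
\begin{proof}
Assume that the claims about $\beta$ hold before a round, and write $I=I_{j-1}$. The index $i$ exists because $\beta(I,x_q)=0$. Its minimality and $\beta(I,x_0)=0$ give $\beta(I,x_{i-1})\ge0\ge\beta(I,x_i)$.

An account of $I$ changes only if $y_t\in I\setminus[x_{i-1},x_i]$. If $y_t<x_{i-1}$, then $x_{i-1}$ is interior to $I$, and its account, which lies in $[0,|I|]$, receives an increment in $[-|I|,0)$. The case $y_t>x_i$ is symmetric. This proves the claims about $\beta$.

A node has at most $n-1$ interior cut points, and the nodes of each depth have total length one. Hence $\sum_{I,x}|\beta(I,x)|\le d(n-1)$. Finally, the outer rounds contribute exactly $\sum_I\beta(I,p)$ to $b_T(p)$.
\end{proof}

On the continuum, inner rounds leave a residual. We can make these residuals cancel to first order, and an unpaired choice now becomes useful.

\begin{theorem}\label{thm:cont}
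Let $\Ycal=[0,1]$ and fix a horizon $T$. For every $k\ge1$, some deterministic forecaster with $k$ choices guarantees
\[
\sErr_T\le(r+6)\,T^{1/(k+1)}.
\]
For every $k\ge2$, some such forecaster guarantees $\Err_T\le(r+1)\,T^{1/(r+1)}$.
\end{theorem}
\begin{proof}
We use uniform trees and write $\delta=n^{-d}$ for the length of a leaf. The menus have diameter at most $1/n$. With the default inner rule, Lemma~\ref{lem:accounts} gives
\begin{equation}\label{eq:l1}
\Err_T\le d(n-1)+T\delta/2.
\end{equation}
Taking $d=r$ and $n=\lceil T^{1/(r+1)}\rceil$ proves the second claim. For the first, let $n=\lceil T^{1/(k+1)}\rceil$. Then $1$, $n-1$ and $Tn^{-k}$ are all at most $T^{1/(k+1)}$.

\emph{Even $k$.} Take $d=r$. For a leaf $L=[a,a']$, let $\gamma_L$ be the sum of $y_t-p_t$ over past inner rounds with $I_d=L$. In such a round, keep $a'$ if $\gamma_L\ge0$ and keep $a$ otherwise. This maintains $|\gamma_L|\le\delta$. For any test $f$, such a round satisfies $f(p_t)(y_t-p_t)\le f(a)(y_t-p_t)+\delta^2$. There are $1/\delta$ leaves, so
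\begin{equation}\label{eq:even}
\sErr_T\le d(n-1)+1+T\delta^2.
\end{equation}
Since $\delta^2=n^{-k}$, the claim follows.

\emph{Odd $k$.} Take $d=r+1$. Simulate the forecaster just described, and call its forecasts $\tilde p_t$. As in \citet{acrs}, we replace a pair by one of its members, but we select the member so that the discrepancies cancel. For a leaf $L=[a,a']$, let $\eta_L$ be the sum of $\tilde p_t-p_t$ over past rounds with $I_d=L$. When $I_d=L$, announce the endpoints of $I_1,\ldots,I_r$ and one more point $z$, where $z=a'$ if $\eta_L\ge0$ and $z=a$ otherwise.

If $y_t\notin I_r$, then $\tilde p_t$ is on the menu, and we keep it. If $y_t\in I_r$, then $\tilde p_t\in\{a,a'\}$, and we keep $z$. This maintains $|\eta_L|\le\delta$. In the second case $|y_t-\tilde p_t|\le n\delta$, so
\begin{align*}
f(p_t)(y_t-p_t)-f(\tilde p_t)(y_t-\tilde p_t)
&=\big(f(p_t)-f(\tilde p_t)\big)(y_t-\tilde p_t)+f(p_t)(\tilde p_t-p_t)\\
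&\le n\delta^2+\delta^2+f(a)(\tilde p_t-p_t).
\end{align*}
The last terms sum to at most $\sum_L|\eta_L|\le1$. Adding~\eqref{eq:even} and using $\delta^2\le n\delta^2=n^{-k}$, we obtain $\sErr_T\le(r+1)(n-1)+2+3Tn^{-k}$.
\end{proof}

\begin{remark}\label{rem:variants}
Taking $d=r$ and $n=\lceil(2\epsilon)^{-1/r}\rceil$ in~\eqref{eq:l1} gives $\Err_T\le\epsilon T+r(2\epsilon)^{-1/r}$, with menus of diameter at most $(2\epsilon)^{1/r}$. The case $r=1$ is~\eqref{eq:gr}. A forecaster who may announce a whole interval of width $w$ can take $d=1$ and $n=\lceil1/w\rceil$, announce $I_1$, and keep $p_t=y_t$ in inner rounds. This gives $\Err_T\le1/w$.
\end{remark}

\section{$\Omega(m^{1/r})$ and $\Omega(T^{1/(k+1)})$ lower bounds}\label{sec:lower}
\begin{theorem}\label{thm:lower}
In the $k$-choice game, nature can ensure the following against every forecaster.
\begin{enumerate}
\item[(a)] If $\Ycal=\Ycal_m$, $k\ge2$ and $m\ge4\cdot32^r$, then $\sErr_T\ge m^{1/r}/512$ for all $T\ge m^{2+2/r}$.
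\item[(b)] If $\Ycal=[0,1]$ and a horizon $T\ge32^{k+1}$ is given, then $\sErr_T\ge T^{1/(k+1)}/128$.
\end{enumerate}
\end{theorem}
The bounds hold along every play, so randomizing does not help the forecaster. Nature maintains a moving center $s$ and makes progress unless the menu has a point at every scale on each side of $s$. The two sides are the reason that choices come in pairs.

\subsection{Reducing to a one-round game}
For a parameter $R\ge1$, define nature's \emph{gain} at center $s$ by
\[
G_s(p,y):=(y-p)(s-p)+\frac{(y-p)^2}{2R}.
\]
The next lemma is a pathwise form of the potential argument of \citet{jg}.

\begin{lemma}\label{lem:potential}
Let $g>0$. Suppose that for every $s\in[1/4,3/4]$ and every legal menu, some $y\in\Ycal$ has $G_s(p,y)\ge g$ for all $p$ that the forecaster may then keep. Then nature can ensure $\sErr_T\ge R/4$ for all $T\ge R/(2g)$.
\end{lemma}
\begin{proof}
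Let $A_t=\sum_{i\le t}(y_i-p_i)$ and $B_t=\sum_{i\le t}p_i(y_i-p_i)$, and set
\[
s_t=\frac12+\frac{A_t}R,\qquad\Phi_t=\frac{A_t}2-B_t+\frac{A_t^2}{2R}.
\]
Expanding the square gives $\Phi_{t+1}-\Phi_t=G_{s_t}(p_{t+1},y_{t+1})$. While $|A_t|$ and $|B_t|$ are below $R/4$, we have $s_t\in[1/4,3/4]$, so nature can raise $\Phi$ by $g$ in each round. We also have $\Phi_t<R/8+R/4+R/32<R/2$. Hence $|A_t|$ or $|B_t|$ reaches $R/4$ by round $\lceil R/(2g)\rceil$.

From then on, nature always plays $1$ if that sum is positive and $0$ if it is negative. Its absolute value never decreases again. Since $\pm1$ and $p\mapsto\pm p$ are valid tests, $\sErr_T\ge\max(|A_T|,|B_T|)$.
\end{proof}

\begin{lemma}\label{lem:gain}
Let $y=s+\sigma v$ and $p=s+\sigma u$, where $\sigma\in\{-1,1\}$ and $v>0$. If $|u|\ge2v$, then $G_s(p,y)\ge2v^2$. If $u\le v/(8R)$, then $G_s(p,y)\ge v^2/(4R)$.
\end{lemma}
\begin{proof}
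We have $G_s(p,y)=(v-u)\big(\frac{v-u}{2R}-u\big)\ge u(u-v)$, which gives the first claim. In the second case the two factors are at least $7v/8$ and $5v/(16R)$, and $35/128>1/4$.
\end{proof}

\subsection{Finding an empty scale}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n\ge32$ be a real number, to be chosen below. Put $R=n/32$, and $v_j=n^{j-r}/4$ for $-1\le j\le r$. Given $s\in[1/4,3/4]$, define $2r+2$ disjoint \emph{zones}
\[
Z_{\sigma,j}=\{s+\sigma u:\ 4v_{j-1}<u<4v_j\},\qquad\sigma\in\{-1,1\},\quad 0\le j\le r.
\]
Since $k\le2r+1$, some zone $Z_{\sigma,j}$ contains no menu point. Suppose that nature plays $y=s+\sigma v$ with $v_j\le v\le2v_j$. Every menu point $s+\sigma u$ satisfies either $u\ge4v_j\ge2v$ or $u\le4v_{j-1}=v_j/(8R)\le v/(8R)$. By Lemma~\ref{lem:gain},
\begin{equation}\label{eq:zone}
G_s(p,y)\ge v_j^2/(4R)\quad\text{for every $p$ on the menu}.
\end{equation}
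Note that $s+\sigma v_j\in[0,1]$, because $v_j\le1/4$.

(a) Take $n=(m/4)^{1/r}$, so that $v_0=1/m$. Rounding $s+\sigma v_j$ to the grid, away from $s$, gives an outcome with $v_j\le v\le2v_j$. Lemma~\ref{lem:potential} applies with $g=1/(4Rm^2)$. Here $R/(2g)=2R^2m^2\le m^{2+2/r}$, and $R/4=n/128\ge m^{1/r}/512$.

(b) Take $n=T^{1/(k+1)}$ and $v=v_j$. As $R/4=n/128$, it suffices to find a valid $g$ with $R/(2g)\le T$. If $k=2r+1$, then $g=v_0^2/(4R)$ is valid by~\eqref{eq:zone}, and $R/(2g)=n^{2r+2}/32\le T$.

If $k=2r$, replace the two zones with $j=0$ by the single zone $(s-4v_0,s+4v_0)$. There are now $2r+1$ disjoint zones, so one is still empty. If the central zone is empty, then $y=s+v_0$ gains at least $2v_0^2$ by Lemma~\ref{lem:gain}. Otherwise~\eqref{eq:zone} holds with $j\ge1$ and gives a gain of at least $v_1^2/(4R)=8nv_0^2$. So $g=2v_0^2$ is valid, and $R/(2g)=n^{2r+1}/8\le T$.
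\end{proof}

\subsection{Narrow menus and scoring by the nearest forecast}
For $r\ge2$, Nested-Cal spreads its menu over many grid steps, and it does not always keep the menu point nearest to the outcome. Both features are necessary.

\begin{proposition}\label{prop}
(a) If all menus have diameter at most $w\le1/32$, nature can force $\sErr_T\ge1/(128w)$ for all large $T$, whatever $k$ is.

(b) Let $\Ycal=\Ycal_m$ and $2\le k\le m/128$. If the forecaster must keep a menu point nearest to $y_t$, the minimax value of $\sup_T\Err_T$ lies between $m/(512k)$ and $m/(k-1)$.
\end{proposition}
\begin{proof}
(a) Let $R=1/(32w)$. If no menu point exceeds $s+w$, nature plays $1$. Otherwise all menu points exceed $s$, and nature plays $0$. In the notation of Lemma~\ref{lem:gain}, both cases have $v\ge1/4$ and $u\le w\le v/(8R)$. The gain is at least $1/(64R)$, and Lemma~\ref{lem:potential} applies.

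(b) Let $w=4k/m$ and $R=1/(32w)$. If no point of the menu $S$ exceeds $s+w$, nature plays $1$ as before. Otherwise $S\cup\{s\}$ has consecutive points $a<a'$ with $a\ge s$ and $a'-a>4/m$. Nature plays a grid point in $[a'-2/m,a'-1/m]$. The forecaster must keep $a'$, and the gain is at least $4/m^2$. Lemma~\ref{lem:potential} gives the lower bound.

For the upper bound, run Nested-Cal with $d=1$, cutting at the multiples of $(k-1)/m$. Announce all grid points of $I_1$, and keep $p_t=y_t$ in inner rounds. Lemma~\ref{lem:accounts} bounds the error by $m/(k-1)$.
\end{proof}

\subsection{Relationship to previous lower bounds}
The idea of letting a squared sum of residuals grow against a deterministic forecaster appears in \citet{vovk}. Freezing an error by constant outcomes is the early stopping device of \citet{qv}. The moving center and the use of one constant and one affine test are due to \citet{jg}. Their theorem gives the case $k=1$ of Theorem~\ref{thm:lower}(b) and, up to constants, readily implies Proposition~\ref{prop}(a). These arguments use binary outcomes, against which two choices already keep the error bounded. The new step here is to place the outcome at a distance from the center that the menu has left uncovered.

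\section{A nearly logarithmic lower bound for many choices}\label{sec:floor}
Once $k$ is of order $\log m$, the forecaster can occupy every zone, and Theorem~\ref{thm:lower} says nothing. A different strategy still forces a growing error.

\begin{theorem}\label{thm:floor}
Let $k,E\ge1$ be integers, let $\rho=2^{19}kE^2$, and let $m\ge\rho^{201E}$. In the $k$-choice game on $\Ycal_m$, nature can ensure $\Err_T\ge E/2$ for all $T\ge m^3$.
\end{theorem}
Solving for $E$ shows that $V_k(m)=\Omega\big(\log m/\log(k\log m)\big)$ whenever $k=m^{o(1)}$. On the continuum, nature can take $m=\lfloor T^{1/3}\rfloor$. So a bound on $\Err_T$ that is independent of $T$ requires $k=T^{\Omega(1)}$.

Nature builds up a constant amount of error at one scale after another, from fine to coarse, and never lets the finer errors be repaired. Write $b$ for the current bias function, and let
\[
N(\theta)=\#\{p:|b(p)|\ge\theta\},\qquad\|b\|=\sum_p|b(p)|=\int_0^\infty N(\theta)\,d\theta.
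\]
Call an outcome $y$ \emph{$\Delta$-safe} if $|b(p)+y-p|\ge\Delta$ for every $p$ on the current menu. Such an outcome cannot decrease $N(\theta)$ for any $\theta\le\Delta$.

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Nature applies Lemma~\ref{lem:stage} below with $\Delta=\Delta_i:=\rho^i/m$ for $i=0,\ldots,201E-1$ in turn, and stops as soon as $\|b\|>E$. Unless it stops, stage $i$ ends with $\int_{\Delta_i}^{\Delta_{i+1}}N\ge1/200$. All later stages use $\Delta_{i+1}$-safe outcomes and preserve this inequality. So $\|b\|>E$ holds within $201E^3m^2\le m^3$ rounds. At that moment, the biases of one sign carry at least half of $\|b\|$. Playing $1$ forever, or $0$ forever, preserves this half.
\end{proof}

\begin{lemma}\label{lem:stage}
Let $1/m\le\Delta\le1/\rho$. From any position, nature can play at most $E^2m^2$ outcomes in $\Ycal_m$, all $\Delta$-safe, and reach a position with $\|b\|>E$ or $\int_\Delta^{\rho\Delta}N\ge1/200$.
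\end{lemma}
\begin{proof}
Put $c=1/200$, $D=12k\Delta$ and $H=\rho\Delta$. Nature plays in phases. Let $b$ denote the bias at the start of a phase, and assume that neither goal has been reached. A point with $2\Delta\le|b(p)|\le H$ contributes at least $|b(p)|/2$ to $\int_\Delta^HN$, so
\begin{equation}\label{eq:mass}
\sum_{p:\ 2\Delta\le|b(p)|\le H}|b(p)|\le2c.
\end{equation}
Call $p$ \emph{small} if $|b(p)|<2\Delta$, \emph{large} if $|b(p)|\ge D$, and \emph{medium} otherwise. Define the intervals
\[
U_p=\begin{cases}\{y:|b(p)+y-p|<3\Delta\}&\text{if $p$ is small},\\
\{y:|b(p)+y-p|<2|b(p)|\}&\text{if $p$ is medium}.\end{cases}
\]
If such a $p$ is kept after an outcome outside $U_p$, its absolute bias grows by at least $\Delta$.

\emph{Choosing a window.} We claim that some window $J=[x-D,x+D]\subseteq[0,1]$ has two properties:
\begin{enumerate}
\item[(i)] $|x-p+b(p)/j|\ge3D$ for every large $p$ and every integer $j\ge1$;
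\item[(ii)] the intervals $U_p$ of medium points that meet $J$ have total length at most $D/2$.
\end{enumerate}
Fix a large $p$ and let $\ell=|b(p)|$. The integers $j\le\sqrt{\ell/D}$ exclude a set of $x$ of measure at most $6\sqrt{\ell D}$. For all other $j$, the points $p-b(p)/j$ lie in one interval of length $\sqrt{\ell D}$, so they exclude measure at most $\sqrt{\ell D}+6D\le7\sqrt{\ell D}$. Now $\sqrt{\ell D}\le\ell$ always, and $\sqrt{\ell D}\le\ell\sqrt{D/H}$ if $\ell>H$. By~\eqref{eq:mass} and $\|b\|\le E$, property (i) fails on a set of measure at most
\[
13\big(2c+E\sqrt{D/H}\big)=13\big(2c+\sqrt{12/2^{19}}\big)\le39c.
\]
The medium intervals have total length at most $8c$ by~\eqref{eq:mass}. Each meets $J$ for a set of $x$ of measure at most $6D$. By Markov's inequality, (ii) fails on a set of measure at most $96c$. Since $135c<1-2D$, the claim follows.

\emph{Playing in the window.} In each round, nature picks a grid point of $J$ that lies outside $U_p$ for every small or medium $p$ on the menu. Such a point exists. Indeed, those intervals that meet $J$ have total length at most $D/2+6k\Delta=D$. Each has length at least $6/m$, so together they contain at most $\frac76Dm$ grid points. The window contains at least $2Dm-1$ grid points, which is more because $Dm\ge12$. The phase ends when the forecaster first keeps a small or medium point.

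If a large $p$ has been kept $j\ge1$ times in the phase, then by (i) its absolute bias is at least
\[
|b(p)+j(x-p)|-jD\ge2jD.
\]
Hence all outcomes played are $\Delta$-safe. Moreover, within $E/(2D)+1$ rounds either the total error exceeds $E$ or the phase ends.

\emph{Counting phases.} Consider $M=\sum_p\min(|b(p)|,2D)\le\|b\|$. By the last display, keeping a large point never decreases $M$. The final round of a phase increases $M$ by at least $\Delta$. So there are at most $E/\Delta+1$ phases, and at most $(Em+1)(Em/24+1)\le E^2m^2$ rounds.
\end{proof}

\section{Summary}\label{sec:summary}
More than two choices do improve calibration when the outcomes are not binary. For every fixed $k$, we found the optimal order of the calibration error on a grid and of the smooth calibration error on the continuum. Both are attained by nesting two-choice forecasters, and both lower bounds are witnessed by affine tests.

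Two gaps remain. (a) On the continuum, we have only shown that the exponent of $T$ in the minimax value of $\Err_T$ lies between $1/(k+1)$ and $1/(r+1)$. (b) When $k$ grows with $m$, the two sides of~\eqref{eq:main1} differ by a factor of order $r$. We also do not know whether $V_k(m)$ stays bounded for, say, $k=\sqrt m$. Appendix~\ref{app} answers both parts of (b) for a more demanding form of guarantee.

\appendix
\section{Tight dependence on $k$ when each bias is bounded separately}\label{app}
The analyses of \citet{gr} and \citet{acrs}, like Lemma~\ref{lem:accounts}, bound the error at each forecast value and then sum. Say that a deterministic forecaster has \emph{budget} $\kappa:[0,1]\to[0,\infty)$ if $|b_T(p)|\le\kappa(p)$ for all $p$, all $T$ and all plays. Let $V_k^*(m)\ge V_k(m)$ be the infimum of $\sum_p\kappa(p)$ over forecasters with $k$ choices on $\Ycal_m$ and their budgets.

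\begin{theorem}
With absolute implied constants,
\[
V_k^*(m)=\begin{cases}\Theta(r\,m^{1/r})&\text{if }2\le k\le\log_2m,\\
\Theta(\log(m/k))&\text{if }\max(2,\log_2m)\le k\le m/2.\end{cases}
\]
\end{theorem}
\begin{proof}
\emph{Upper bounds.} The first follows from Lemma~\ref{lem:accounts} on the tree of Theorem~\ref{thm:grid}. For the second we may assume $k\ge8$, since otherwise $m$ is bounded. Cut in the same way with $n=256$ and $d=\lceil\log_{256}(m/\lfloor k/2\rfloor)\rceil$. The leaves span at most $k/2$ steps, and $2d\le k/4+2\le k/2$. So we can add all grid points of $I_d$ to the menu and keep $p_t=y_t$ in inner rounds. The total budget is at most $255d$.

For the lower bounds, fix a forecaster with $K=\sum_p\kappa(p)<\infty$. Every round satisfies $|y_t-p_t|\le2\kappa(p_t)$. The set $P=\{p:\kappa(p)\ge1/(4m)\}$ is finite.

\emph{A bound for all $k$.} For each $p\in P$ independently, delete either $[p-2\kappa(p),p)$ or $(p,p+2\kappa(p)]$, each with probability $1/2$. A grid point $y$ survives with probability $2^{-h(y)}$, where $h(y)$ counts the $p\in P$ with $0<|y-p|\le2\kappa(p)$. We have $\sum_yh(y)\le\sum_{p\in P}(4m\kappa(p)+1)\le8Km$. By Jensen's inequality, some choice of deletions leaves at least $m2^{-8K}$ survivors.

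Suppose that there are more than $k$ survivors. Nature can then always play a survivor at distance at least $1/(2m)$ from the menu. The kept point lies in $P$, and the outcome lies on its undeleted side. No residuals ever cancel, so $\Err_T\ge T/(2m)$ for all $T$, a contradiction. Therefore
\begin{equation}\label{eq:log}
K\ge\tfrac18\log_2(m/k).
\end{equation}

\emph{A bound for $k\le\log_2m$.} If $m<8\cdot22^r$, then $r\,m^{1/r}=O(\log m)$ and~\eqref{eq:log} suffices. Otherwise $\lambda:=(m/8)^{1/r}/e$ is at least $8$. Fix $s\in[1/4,3/4]\setminus P$, and take $\eta\in(0,1/m]$ smaller than the distance from $s$ to $P$. The sum $\sum_t(s-p_t)(y_t-p_t)$ never exceeds $K$. So nature can reach a position at which every outcome $y$ would be answered by a point $p$ with $(s-p)(y-p)<\eta^2$. Choose $\sigma\in\{-1,1\}$ such that at most $r$ points $p=s+\sigma u$ of the menu at this position have $u>0$.

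Given $z\in[2/m,1/4]$, take a grid point $y=s+\sigma v$ with $z/2\le v\le z$, and let $p=s+\sigma u$ be its answer. From $u(u-v)<\eta^2$ we get $-\eta<u<v+\eta\le2z$. If $u\le0$, then $\kappa(p)\ge v/2$ puts $p$ in $P$, contrary to the choice of $\eta$. So $u>0$, and $u/2\le z\le2v\le2u+4\kappa(p)$.

Thus at most $r$ intervals $[u/2,\,2u+4\kappa(p)]$ cover $[2/m,1/4]$. Compare their logarithmic lengths, using $4+8x\le\max(\lambda,16x)$:
\[
r\ln\lambda+r=\ln(m/8)\le r\ln\lambda+\sum_p\ln^+\frac{16\kappa(p)}{\lambda|s-p|},
\]
where $\ln^+=\max(\ln,0)$ and the sum is over the countably many $p$ with $\kappa(p)>0$. Now integrate over $s\in[1/4,3/4]$. Since $\int_{\mathbb R}\ln^+(a/|x|)\,dx=2a$, we obtain $r/2\le32K/\lambda$. Hence $K\ge r\lambda/64=\Omega(r\,m^{1/r})$.
\end{proof}

\end{document}
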